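# A Short Proof of Recursive Feasibility and Collision Avoidance for Decentralized Contingency MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studt and Schildbach proved that decentralized contingency MPC with freeze-or-shift safe sets is recursively feasible and collision-free for nonlinear agents. Their proof, like the shorter ones in their subsequent papers, builds a shifted candidate trajectory and checks the constraints on it again. This note gives a proof without that construction. A contingency maneuver is regarded as a trajectory for all future time, indexed by absolute time. The dynamic, obstacle, terminal and tail-containment constraints then become properties of the trajectory alone, and the trajectory that certifies feasibility at one step also certifies it at the next. Three one-line relations remain to be checked. The theorem is obtained at full strength, and its recoverability and nominal-completion assumptions are not needed.

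**Keywords:** Contingency MPC; Recursive feasibility; Collision avoidance; Safe sets; Multi-agent systems

## 1 Introduction

A predictive controller can guarantee safety only while its optimization problem stays feasible. For nonlinear agents that observe each other but do not communicate, Studt and Schildbach [9] achieve this with local safe sets and a *freeze-or-shift* (FoS) update. Their main result is recursive feasibility [9, Theorem 1], together with the resulting collision avoidance [9, Theorem 2]. The present note simplifies the proof and leaves the controller unchanged.

### 1.1 Literature overview

*Contingency MPC*

Optimizing a nominal and a backup trajectory with a common first input is the principle of contingency MPC [2]. Saccani et al. [6] use a related multi-trajectory scheme under limited communication, and point out that a constraint set moving with the agent can destroy feasibility. Schildbach [7] treats linear agents without communication. The nonlinear scheme, the FoS rule and the guarantees considered here are due to [9].

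*Shifted-candidate proofs*

The standard feasibility argument deletes the first stage of a solution and appends a terminal stage [5]. In [9] it takes two auxiliary lemmas and an assumption on the nominal trajectory. The shortest versions known to me for this family of controllers are [10, Theorem 1] and [11, Theorem 7]. Both concern a different safe-set update, and [11] has neither a cost bound nor a nominal trajectory. Both construct the shifted candidate and re-derive tail containment for it.

Two ingredients are borrowed from [10, 11]: the region swept by the rest of a maneuver, and the observation that this region lies in both the old active set and the newly generated set. That feasible solutions may replace optimal ones is classical [8] and is also noted in [11].

*Trajectories for all future time*

Viewing a maneuver that ends at an equilibrium as an infinite trajectory is an old idea in MPC; see Keerthi and Gilbert [4]. In motion planning, safety is often maintained by keeping a trajectory that is safe forever until a replacement is found. Examples are the framework of Bekris et al. [3], gatekeeper [1] and R3R [12]. The proof below applies this viewpoint to the finite-horizon problem of [9], including its moving safe sets and its cost bound.

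### 1.2 Contributions

- **C1** A self-contained proof of recursive feasibility in which one trajectory serves at consecutive times, as both the contingency and the nominal trajectory. The induction step has no case distinctions.
- **C2** Weaker hypotheses. Assumptions 4 (recoverability) and 7 (nominal completion) of [9] are dropped. Of its Assumption 8(3), only the vanishing of the stage cost at zero is kept.
- **C3** Short derivations of the other guarantees of [9]: disjointness of the safe sets, collision avoidance, plug-and-play operation and Lyapunov-type convergence.

No result of the cited papers is used in the proofs.

## 2 Preliminaries and problem statement

### 2.1 Notation

Time is $t\in\mathbb Z_+=\{0,1,\dots\}$, and $t^+:=t+1$. The agents are indexed by $\mathcal I=\{1,\dots,M\}$. The closed Euclidean ball in the position space $\mathbb R^{n_p}$ with center $c$ and radius $R\ge0$ is $\mathbb B(c,R)$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\alpha:\mathbb R_+\to\mathbb R_+$ with $\alpha(0)=0$. The agent index is omitted when only one agent is involved.

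### 2.2 Agent dynamics and constraints

Agent $i$ has state constraint set $\mathcal X_i\subseteq\mathbb R^{n_i}$, input constraint set $\mathcal U_i\subseteq\mathbb R^{m_i}$ and dynamics

$$x_i(t^+)=f_i(x_i(t),u_i(t)).\tag{1}$$

Its position in state $x$ is $C_ix$. Clearance from static obstacles is expressed by $h(C_ix)\ge0$ for a given function $h$. No regularity of $f_i$ or $h$ is required.

### 2.3 Collision model and safety objective

In state $x$, agent $i$ occupies the body $B_i(x):=\mathbb B(C_ix,r_i)$. The objective is to keep the bodies pairwise disjoint at every $t\in\mathbb Z_+$.

**Assumption 1 (Exact execution).** Each agent starts at some $x_i(0)\in\mathcal X_i$ and obeys (1). The updates in Sections 4 and 5 are carried out synchronously and with exact data.

Assumptions 1–3 of [9] provide this. They also explain how the data are obtained without communication, which does not matter for the proof.

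## 3 Local safe sets

Each agent holds an *active safe set* $S_i(t)\subseteq\mathbb R^{n_p}$. It also has a fixed *generator* $\Gamma_i$, which assigns a set $\Gamma_i(x)\subseteq\mathbb R^{n_p}$ to each $x\in\mathcal X_i$.

In [9] all these sets are balls, and containment of a body is written as $\|p-c\|\le R-r_i$. This inequality is equivalent to $\mathbb B(p,r_i)\subseteq\mathbb B(c,R)$. Inclusions are used below, so the sets may have any shape.

## 4 Decentralized contingency MPC formulation

### 4.1 Decision variables and horizons

Fix an agent and horizons $N_{\mathrm n},N_{\mathrm c}\ge1$. The variables at time $t$ are a pair $(\bar x,\bar u)$ and two trajectories, nominal ($\bullet=\mathrm n$) and contingency ($\bullet=\mathrm c$). Each has states $x^\bullet_0,\dots,x^\bullet_{N_\bullet}$ and inputs $u^\bullet_0,\dots,u^\bullet_{N_\bullet-1}$. The contingency cost is

$$J:=V(\bar x)+\sum_{k=0}^{N_{\mathrm c}-1}\ell\big(x^{\mathrm c}_k-\bar x,\;u^{\mathrm c}_k-\bar u\big).$$

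Here $\ell\ge0$ is the stage cost, and $V\ge0$ is the offset cost relative to the agent's fixed reference.

### 4.2 Local finite-horizon optimal control problem

Given $x(t)$, $S(t)$ and a cost bound $\hat J(t)$, the local problem has the constraints

$$
\begin{align}
&x^{\mathrm n}_0=x^{\mathrm c}_0=x(t),\qquad u^{\mathrm n}_0=u^{\mathrm c}_0, \tag{2a}\\
&x^\bullet_{k+1}=f(x^\bullet_k,u^\bullet_k)\in\mathcal X,\quad u^\bullet_k\in\mathcal U &&(0\le k<N_\bullet,\ \bullet\in\{\mathrm n,\mathrm c\}), \tag{2b}\\
&x^{\mathrm c}_{N_{\mathrm c}}=\bar x=f(\bar x,\bar u)\in\mathcal X,\quad \bar u\in\mathcal U, \tag{2c}\\
&h(Cx^{\mathrm c}_k)\ge0 &&(0\le k\le N_{\mathrm c}), \tag{2d}\\
&B(x^{\mathrm c}_l)\subseteq\Gamma(x^{\mathrm c}_k) &&(0\le k\le l\le N_{\mathrm c}), \tag{2e}\\
&B(x^{\mathrm c}_k)\subseteq S(t) &&(0\le k\le N_{\mathrm c}), \tag{2f}\\
&J\le\hat J(t). \tag{2g}
\end{align}
$$

In order, these are (15b,c), (15d–g), (15i,j), (15h), (15m), (15l) and (15n) of [9]. The remaining constraint (15k), namely $C\bar x\in S(t)$, follows from (2c) and (2f). The feasible set is therefore exactly that of [9]. Constraint (2e) is called *tail containment*.

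The agent selects a feasible point. In [9] it is a minimizer of a performance objective; here it may be any feasible point. Let $J(t)$, $\bar x(t)$ and $\bar u(t)$ denote the selected values. The agent applies $u(t):=u^{\mathrm c}_0$ and sets

$$\hat J(t^+):=J(t)-\ell(e(t)),\qquad e(t):=\big(x(t)-\bar x(t),\;u(t)-\bar u(t)\big).\tag{3}$$

By Assumption 1 and (2b), every state reached in this way lies in $\mathcal X$.

## 5 FoS update of the local safe sets

After the inputs are applied, put $G_i:=\Gamma_i(x_i(t^+))$. Agent $i$ *shifts*, meaning $S_i(t^+):=G_i$, if at least one of the following holds:

- **(a)** the sets $G_j$, $j\in\mathcal I$, are pairwise disjoint;
- **(b)** $G_i\cap\big(S_j(t)\cup G_j\big)=\emptyset$ for all $j\ne i$.

Otherwise it *freezes*, meaning $S_i(t^+):=S_i(t)$. This is rule (20) of [9], where (a) reads $\delta(t)=1$ and (b) reads $\chi_i(t)=0$. Since $S_i(t^+)$ is one of the two sets $S_i(t)$ and $G_i$,

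$$S_i(t)\cap G_i\;\subseteq\;S_i(t^+)\;\subseteq\;S_i(t)\cup G_i.\tag{4}$$

The left inclusion will be used for feasibility and the right one for separation.

## 6 System-theoretic analysis

The guarantees are stated here and proved in the Appendix.

**Assumption 2 (Initialization).** (i) Problem (2) is feasible at $t=0$ for every agent. (ii) The sets $S_i(0)$ are pairwise disjoint.

**Assumption 3 (No cost at rest).** $\ell_i(0,0)=0$ for every agent.

Assumption 2 is Assumption 6 of [9], and Assumption 3 follows from its Assumption 8(3). Theorems 1 and 2 below thus contain Theorems 1 and 2 of [9].

**Lemma 1 (Disjointness).** If the sets $S_i(t)$ are pairwise disjoint, then so are the sets $S_i(t^+)$ produced by the FoS rule.

**Theorem 1 (Recursive feasibility).** Under Assumptions 1, 2(i) and 3, problem (2) is feasible for every agent at every $t\in\mathbb Z_+$, whichever feasible points are selected. This holds for the FoS rule and for any other update satisfying the left inclusion in (4).

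**Theorem 2 (Collision avoidance).** Under Assumptions 1–3 and the FoS rule,

$$B_i(x_i(t))\cap B_j(x_j(t))=\emptyset\qquad\text{for all } i\ne j \text{ and } t\in\mathbb Z_+.$$

**Corollary 1 (Plug-and-play).** Under Assumptions 1–3 and the FoS rule, both guarantees persist when an agent leaves. They also persist when an agent joins, provided that it satisfies Assumptions 1 and 3, its problem (2) is feasible on arrival, and its safe set is disjoint from the other active safe sets.

This covers the join protocol of [9]. There, agents enter only after a step in which (a) holds. The generated sets against which the newcomer is tested are then exactly the active sets.

**Proposition 1 (Lyapunov-type convergence).** In the setting of Theorem 1, each agent satisfies

$$J(t^+)\le J(t)-\ell(e(t)),\qquad \sum_{t=0}^\infty\ell(e(t))\le J(0),$$

and $J(t)$ converges. Suppose in addition that $\ell(e(t))\ge\alpha(\|e(t)\|)$ for all $t$ and some $\alpha\in\mathcal K_\infty$. Then $e(t)\to0$. In particular, if $(\bar x(t),\bar u(t))$ is eventually constant, then $(x(t),u(t))$ converges to that equilibrium.

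**Remark 1 (Other updates).** Theorem 1 uses neither the tests (a), (b) nor disjointness. In [10, 11], the new active set is $G_i$ intersected with sets that are shown there to contain $S_i(t)$. That geometric fact gives the left inclusion in (4), so Theorem 1 applies to those updates too.

## 7 Comparison with earlier proofs

The table lists the work needed to pass from $t$ to $t^+$. A *plan* is the infinite trajectory defined in Appendix A.

| Step | [9] | [10] | [11] | This note |
|---|---|---|---|---|
| Trajectory at $t^+$ | shifted and extended | shifted and extended | shifted and extended | unchanged |
| Dynamics, bounds, equilibrium | rechecked, last stage separately | stated to carry over | stated to carry over | nothing to recheck |
| Tail containment | three index cases | two index cases | two index cases | nothing to recheck |
| Active set | two cases, twice | chain of inclusions | chain of inclusions | the same chain |
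| Cost bound | separate lemma | candidate cost evaluated | not present | one term removed from a sum |
| Nominal trajectory | assumption | stated in a remark | not present | the same plan |

The price is Lemma 2, which rewrites (2) at a single time and involves no update rule. It is the only place where the last prediction stage is examined.

Reading the plan on the window from $t^+$ to $t^++N_{\mathrm c}$ returns the classical shifted candidate, so the saving lies in the verification. Copying the contingency trajectory into the nominal one is suggested in [9] as a way to meet its Assumption 7. With plans, this works for all horizons, including $N_{\mathrm n}>N_{\mathrm c}$.

## 8 Conclusions and outlook

In absolute time, a contingency maneuver is tied to the present only through the current state, the active safe set, the cost bound and a deadline for coming to rest. One closed-loop step respects the first three and relaxes the fourth. This is why the scheme of [9] is recursively feasible.

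As in [9], the results concern exact models and sampling instants, and they do not exclude deadlock. A natural next question is whether a similarly short argument handles disturbances when trajectories are replaced by tubes.

## Appendix

### A. Auxiliary lemma on plans

Fix an agent satisfying Assumption 3. Consider a sequence of state–input pairs $z(s)=(\xi(s),\nu(s))$, defined for all times $s$ from some starting time on. Suppose it is eventually constant, with final value $z(\infty)=(\xi(\infty),\nu(\infty))$. Its remaining swept region and remaining cost are

$$K(s):=\bigcup_{q\ge s}B(\xi(q)),\qquad L(s):=V(\xi(\infty))+\sum_{q\ge s}\ell\big(z(q)-z(\infty)\big).$$

The sum has only finitely many nonzero terms.

**Definition 1 (Plan).** Such a sequence is a *plan* if, for every $s$ in its domain,

$$z(s)\in\mathcal X\times\mathcal U,\quad \xi(s+1)=f(z(s)),\quad h(C\xi(s))\ge0,\quad K(s)\subseteq\Gamma(\xi(s)).\tag{A.1}$$

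A plan *certifies* a time $t$ in its domain if it is constant from $t+N_{\mathrm c}$ on and

$$\xi(t)=x(t),\qquad K(t)\subseteq S(t),\qquad L(t)\le\hat J(t).\tag{A.2}$$

Condition (A.1) does not involve the current time, the horizons, the active set or the cost bound.

**Lemma 2.** Let $x(t)\in\mathcal X$.

1. The contingency trajectory of any feasible point of (2) at time $t$, continued by its equilibrium, is a plan that certifies $t$, with $L(t)=J$.
2. If some plan certifies $t$, then (2) is feasible at time $t$.

*Proof.* Put $T:=t+N_{\mathrm c}$. Contingency variables with $x^{\mathrm c}_{N_{\mathrm c}}=\bar x$ correspond one-to-one to sequences $(z(s))_{s\ge t}$ that are constant from $T$ on, through

$$z(t+k)=(x^{\mathrm c}_k,u^{\mathrm c}_k)\quad(0\le k<N_{\mathrm c}),\qquad z(s)=(\bar x,\bar u)\quad(s\ge T).$$

Resting adds no new body and no cost. Hence $K(t+k)=\bigcup_{l=k}^{N_{\mathrm c}}B(x^{\mathrm c}_l)$ for $0\le k\le N_{\mathrm c}$, and $L(t)=J$. So (A.2) consists of $x^{\mathrm c}_0=x(t)$, (2f) and (2g). Given $x^{\mathrm c}_0=x(t)\in\mathcal X$, condition (A.1) for $t\le s\le T$ consists of the contingency constraints in (2b)–(2e), with (2c) arising at $s=T$. For $s>T$ it repeats the condition at $T$.

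Thus $z$ is a plan certifying $t$ exactly when the contingency variables satisfy their constraints. This proves part 1. For part 2, discard the times before $t$ and note that $x^{\mathrm n}_k:=\xi(t+k)$ and $u^{\mathrm n}_k:=\nu(t+k)$ satisfy the remaining constraints in (2a) and (2b). ∎

### B. Proof of Lemma 1

If (a) holds, the new sets are the pairwise disjoint sets $G_i$. Otherwise, take $i\ne j$. If both agents freeze, their sets do not change. If one of them shifts, say $i$, then (b) holds for it. So $S_i(t^+)=G_i$ is disjoint from $S_j(t)\cup G_j$, which contains $S_j(t^+)$ by (4). ∎

### C. Proof of Theorem 1

Suppose all local problems are feasible at time $t$, and fix an agent. By Lemma 2(1), its selected point gives a plan $z$ that certifies $t$, with $z(t)=(x(t),u(t))$, $z(t)-z(\infty)=e(t)$ and $L(t)=J(t)$.

*The same plan certifies $t^+$.* It is constant from $t+N_{\mathrm c}$ on, hence also from $t^++N_{\mathrm c}$ on, and

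$$
\begin{aligned}
\xi(t^+)&=f(x(t),u(t))=x(t^+) &&\text{by (A.1) and (1)},\\
K(t^+)&\subseteq K(t)\cap\Gamma(\xi(t^+))\subseteq S(t)\cap\Gamma(x(t^+))\subseteq S(t^+) &&\text{by (A.1), (A.2) and (4)},\\
L(t^+)&=L(t)-\ell(e(t))=\hat J(t^+) &&\text{by (3)}.
\end{aligned}
$$

By Lemma 2(2), problem (2) is feasible at $t^+$. Assumption 2(i) starts the induction. ∎

### D. Proof of Theorem 2

By Theorem 1 the closed loop is defined for all $t$, and (2a) and (2f) give $B_i(x_i(t))\subseteq S_i(t)$. The sets $S_i(t)$ are pairwise disjoint by Assumption 2(ii) and Lemma 1. ∎

### E. Proof of Proposition 1

Constraint (2g) at $t^+$ and (3) give $J(t^+)\le\hat J(t^+)=J(t)-\ell(e(t))$. Since $\ell\ge0$ and $J\ge0$, the sequence $J(t)$ converges, and summing over $t$ gives the bound on the series. Hence $\ell(e(t))\to0$. Under the additional hypothesis, $\|e(t)\|\le\alpha^{-1}\big(\ell(e(t))\big)\to0$. The last claim follows from the definition of $e(t)$. ∎

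### F. Proof of Corollary 1

The constraints (2) of an agent depend only on its own state, active set and cost bound. Another agent's arrival or departure changes none of these. Assumption 2 therefore holds for the new set of agents, with the time of the event as the initial time, and Theorems 1 and 2 apply from there. ∎

## References

[1] D. R. Agrawal, R. Chen and D. Panagou. gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments. *IEEE Transactions on Robotics*, 40, 2024.

[2] J. P. Alsterda, M. Brown and J. C. Gerdes. Contingency model predictive control for automated vehicles. In *American Control Conference*, 2019.

[3] K. E. Bekris, D. K. Grady, M. Moll and L. E. Kavraki. Safe distributed motion coordination for second-order systems with different planning cycles. *International Journal of Robotics Research*, 31(2), 2012.

[4] S. S. Keerthi and E. G. Gilbert. Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations. *Journal of Optimization Theory and Applications*, 57(2):265–293, 1988.

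[5] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica*, 36(6):789–814, 2000.

[6] D. Saccani, L. Fagiano, M. N. Zeilinger and A. Carron. Model predictive control for multi-agent systems under limited communication and time-varying network topology. In *IEEE Conference on Decision and Control*, pages 3764–3769, 2023.

[7] G. Schildbach. Contingency model-based control (CMC) for communicationless cooperative collision avoidance in robot swarms. *Automatica*, 194:113265, 2026.

[8] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Transactions on Automatic Control*, 44(3):648–654, 1999.

[9] M. Studt and G. Schildbach. Decentralized contingency MPC based on safe sets for nonlinear multi-agent collision avoidance. arXiv:2605.10738, 2026.

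[10] M. Studt and G. Schildbach. Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems. arXiv:2608.30874, 2026.

[11] M. Studt and G. Schildbach. Predictive safety filtering for communication-free learning-based nonlinear multi-agent systems. arXiv:2612.07311, 2026.

[12] T. M. Vielmetti, D. R. Agrawal and D. Panagou. R3R: Decentralized multi-agent collision avoidance with infinite-horizon safety. arXiv:2510.06436, 2025.
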